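# Continuous Action Search in High Dimension: The Optimal Value between d² and d⁴ Simulations for Gaussian Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of one action from the unit ball of $\mathbb R^d$ when $Q^\star(s_0,\cdot)$ is a Hölder continuous Gaussian field with known covariance $\xi(\langle a,a'\rangle)/d$. Each simulation returns an action value plus Gaussian noise of fixed variance. For every budget

$$d^2\ll n\ll (d/\log d)^4,$$

we prove that the best expected value of any planner converges, as $d\to\infty$, to the same explicit constant. This constant is the algorithmic threshold of the spherical spin glass with mixture $\xi$. It was known to limit stable algorithms. Here it limits all planners, whatever their adaptivity and computing power. A simple search approaches it with $O(d^2)$ simulations, while $o(d^2)$ simulations yield value tending to zero. For the pure cubic field, the constant is strictly below the optimum, and $n\gg d^4$ simulations with unrestricted computation reach the optimum. The exponent four therefore cannot be raised in general.

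## 1 Introduction

Simulation-based planners are often run with far fewer simulations than it would take to cover the action space. Their guarantees usually concern the opposite regime. *Dimension-Adaptive MCTS* (Anonymous, n.d.) illustrates the difference. For $\beta$-Hölder action values it states a sample complexity of $\widetilde O(\sigma^2L^{d/\beta}\varepsilon^{-(d/\beta+2)})$. Its experiments use 1000 simulations per decision in dimensions up to 17, where a grid with two points per axis already has 131,072 points.

The practical question is how good an action can be found when the budget is polynomial in $d$, and whether tree search, the cross-entropy method or something else finds it. Worst-case analysis cannot answer this, because a Hölder function can hide its maximum in an exponentially small set. We ask the question for typical action values, drawn from a rotation-invariant Gaussian prior with bounded range and dimension-free Hölder constant.

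Such a field is a spherical spin glass. Efficient algorithms for these reach an explicit level $\mathsf{ALG}$, and algorithms that depend stably on the field cannot pass it. Planners need not be stable. They take arg-maxima, eliminate candidates and adapt over polynomially many rounds. A Bayes-optimal planner may also use unlimited computation.

Our contributions, all for this single-decision model with fixed Gaussian noise, are:

1. **A limit for all planners.** With $o(d^4/\log^4d)$ simulations, no planner asymptotically exceeds $\mathsf{ALG}$ (Theorem 2). This is the main result.
2. **A matching planner.** For each $\eta>0$, the value $\mathsf{ALG}-\eta$ is reached with $O(d^2)$ simulations (Theorem 1). This adapts known spin glass algorithms to noisy evaluations.
3. **Sharp exponents.** The plateau begins at $d^2$. For the pure cubic field it ends at $d^4$, up to logarithms (Theorem 3 and Corollary 1).

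## 2 Related Work

### 2.1 Search in continuous action spaces

Progressive widening (Couëtoux et al., 2011), HOO (Bubeck et al., 2011), POLY-HOOT (Mao et al., 2020) and Dimension-Adaptive MCTS refine a discretization as visits accumulate. Rates in this literature fix the dimension and let the error vanish. The same holds for the average-case analysis of Brownian motion by Grill et al. (2018) and the accuracy exponents of Belomestny (2026). Query lower bounds in growing dimension are known for noisy convex problems (Shamir, 2013) and eigenvector problems (Simchowitz et al., 2018).

### 2.2 Optimization of high-dimensional Gaussian fields

Algorithms built from orthogonal increments are due to Subag (2021), Montanari (2019), El Alaoui et al. (2021) and Sellke (2024). Huang and Sellke (2022, 2023) proved that $\mathsf{ALG}$ is optimal among algorithms that are Lipschitz functions of the field. Hardness is also known for low-degree polynomials (Gamarnik et al., 2020; Huang and Sellke, 2025). Benning and Döring (2024) describe the large-$d$ limit of gradient span algorithms run for a fixed number of steps; see also Benning (2025).

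The results of Huang and Sellke are the closest to ours. Their algorithms see the whole field and must be stable. Ours are arbitrary and see noisy evaluations. Neither class contains the other. We know of no earlier proof that $\mathsf{ALG}$ is an information-theoretic limit for such budgets.

### 2.3 Techniques

Our conditioning procedure is a variant of the pinning method (Montanari, 2008; Raghavendra and Tan, 2012; Eldan, 2020). Controlling small increments by the spectral edge of the Hessian is an idea from Subag (2021), and a related local argument underlies Huang and Sellke (2023). Successive Gaussian conditioning goes back to Bolthausen (2014). The additional difficulty here is to control the large jumps that an unstable planner can make.

## 3 Setting

Fix a root state $s_0$. Let $\mathcal A$ be the closed unit ball of $\mathbb R^d$, and write $Q=Q^\star(s_0,\cdot)$.

**Assumption 1** (Gaussian Hölder action values). *For independent tensors $G_p$ with i.i.d. standard normal entries,*

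$$Q(a)=d^{-1/2}\sum_{p\ge1}c_p\langle G_p,a^{\otimes p}\rangle .$$

*The function $\xi(q)=\sum_pc_p^2q^p$ is known, nonlinear and independent of $d$. Moreover $S=\sum_pc_p^2p^{2h}<\infty$ for some $h\in(0,1]$.*

The covariance of $Q$ is $\xi(\langle a,a'\rangle)/d$. Since $\|a^{\otimes p}-a'^{\otimes p}\|\le2(p\|a-a'\|)^h$, Dudley's bound gives

$$\mathbb E\sup_{\|a-a'\|\le r}|Q(a)-Q(a')|\le C_h\sqrt S\,r^h\sqrt{\log(6/r)},\qquad 0<r\le2. \tag{1}$$

Thus $Q$ is $\beta$-Hölder for every $\beta<h$. Its range and Hölder constant have expectations bounded uniformly in $d$. Examples include all nonlinear polynomials $\xi$ of the above form. Another is $\xi(q)=1-(1-q)^\alpha$ with $0<\alpha<1$, which gives a fractional Brownian field on the sphere.

A *planner* chooses $a_1,\dots,a_n\in\mathcal A$ adaptively, possibly at random, and observes

$$y_t=Q(a_t)+\sigma Z_t .$$

The $Z_t$ are independent standard normals, and $\sigma>0$ is fixed. The planner then recommends an action $X\in\mathcal A$. This is planning in an MDP that ends after one decision, or at a root where rollouts are unbiased and Gaussian. Define

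$$\mathcal V_d(n)=\sup_{\text{planners}}\mathbb E\,Q(X),\qquad \mathsf{OPT}_d=\mathbb E\max_{\mathcal A}Q .$$

The least Bayesian simple regret is $\mathsf{OPT}_d-\mathcal V_d(n)$.

### 3.1 The threshold

Set

$$\lambda_0^2=\inf_{0<q\le1}\frac{\xi'(q)}q,\qquad \lambda_*(q)=\max\{\lambda_0,\sqrt{\xi''(q)}\},\qquad \mathsf{ALG}=\int_0^1\lambda_*(q)\,dq .$$

This number is nondecreasing in each $c_p^2$. If $\xi'(0)>0$, let $q_*$ be the smallest minimizer of $\xi'(q)/q$. Otherwise let $q_*=0$. Convexity of $\xi'$ shows that $\lambda_*=\lambda_0$ below $q_*$ and $\lambda_*=\sqrt{\xi''}$ between $q_*$ and $1$. Also $\xi'(q_*)=\lambda_0^2q_*$. Hence, with $0/0=0$,

$$\mathsf{ALG}=\lambda_0q_*+\int_{q_*}^1\sqrt{\xi''}=\frac{\xi'(0)}{2\lambda_*(0)}+\frac12\int_0^1\Big(\lambda_*+\frac{\xi''}{\lambda_*}\Big). \tag{2}$$

## 4 Orthogonal-Increment Search

### 4.1 Algorithm overview

The search walks outward from the origin through squared radii $0=q_0<q_1<\dots<q_K<1$. At each point it estimates the gradient by spherical smoothing (Flaxman et al., 2005). It then moves along the part of the estimate that is orthogonal to all earlier moves.

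### 4.2 Radius schedule

Put $w_1^2=\xi'(0)$ and $w_k^2=\xi'(q_{k-1})-\xi'(q_{k-2})$ for $k\ge2$. With exact gradients, the limiting value turns out to be

$$\sum_{k=1}^K w_k\sqrt{q_k-q_{k-1}} . \tag{3}$$

If $\xi'(0)>0$, begin with the recursion $q_k=\xi'(q_{k-1})/\lambda_0^2$. It increases strictly to $q_*$, and the first $k$ terms of (3) sum to $\lambda_0q_k$. Stop it near $q_*$ and continue with a fine uniform mesh ending near $1$. If $\xi'(0)=0$, use only the mesh. The mesh contributes a Riemann sum for $\int\sqrt{\xi''}$. By (2), the sum (3) can be made arbitrarily close to $\mathsf{ALG}$.

### 4.3 Complete algorithm

**Algorithm 1.** The inputs are a schedule, a radius $r\le(1-\sqrt{q_K})/2$ and a batch size $M$. Set $x_0=0$. For $k=1,\dots,K$:

1. Draw uniform unit vectors $u_1,\dots,u_M$. Simulate $x_{k-1}\pm ru_i$, obtaining $y_i^\pm$.
2. Set $\widehat g=\frac d{2rM}\sum_i(y_i^+-y_i^-)u_i$.
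3. Let $e_k$ be the normalized component of $\widehat g$ orthogonal to $e_1,\dots,e_{k-1}$. If $k=1$ and $\xi'(0)=0$, use a fixed unit vector instead.
4. Set $x_k=x_{k-1}+\sqrt{q_k-q_{k-1}}\,e_k$.

Return $x_K$.

## 5 Theoretical Analysis

All statements concern the model of Section 3, with $\xi$ and $\sigma$ fixed and $d\to\infty$. Proofs are in the appendices.

### 5.1 The plateau

**Theorem 1** (Achievability). *For every $\eta>0$, Algorithm 1 has parameters for which it uses at most $C(\xi,\sigma,\eta)\,d^2$ simulations and $\liminf\mathbb E\,Q(x_K)\ge\mathsf{ALG}-\eta$.*

**Theorem 2** (Limit for all planners). *If $n=o(d^4/\log^4d)$, then*

$$\limsup_{d\to\infty}\mathcal V_d(n)\le\mathsf{ALG}.$$

*Consequently $\mathcal V_d(n)\to\mathsf{ALG}$ if also $n/d^2\to\infty$.*

### 5.2 The two ends

**Theorem 3.**

1. *For all $n$ and $d$, $\ 0\le\mathcal V_d(n)\le\xi(1)\sqrt n/(\sigma d)$.*
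2. *If $\xi$ is a polynomial of degree $P$ and $n/d^{P+1}\to\infty$, then $\mathsf{OPT}_d-\mathcal V_d(n)\to0$.*

The planner in part 2 maximizes a polynomial exactly. We do not claim that it is computationally efficient.

**Remark 1** (Idea of Theorem 2). An observer watches the planner and tracks the conditional mean $m$ of its final recommendation $X$. With $o(d)$ bits of extra information, the observer keeps $X-m$ of size about $d^{-1/2}$ in any direction that it can name. It also learns the gradient and Hessian of $Q$ at a bounded number of points.

When $m$ moves slowly, the martingale property removes the first-order gain, and the Hessian bounds the second-order gain. When $m$ jumps, higher orders might matter. But each earlier simulation has covariance about $d^{-5/2}$ with the terms of order three and above along the jump. Fewer than about $d^4$ simulations cannot exploit those terms. The jump is then no better than a search with second-order information, which we bound by a resolvent argument.

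## 6 Consequences

### 6.1 Sample complexity of the cubic field

For $\xi(q)=q^3$ we have $\mathsf{ALG}=2\sqrt{2/3}\approx1.633$. It is known that $\mathsf{OPT}_d\to\mathsf{OPT}\approx1.657$ (Auffinger et al., 2013; Subag, 2017). The theorems give:

| Budget | Limit of $\mathcal V_d(n)$ |
|---|---|
| $n\ll d^2$ | $0$ |
| $d^2\ll n\ll(d/\log d)^4$ | $2\sqrt{2/3}$ |
| $n\gg d^4$ | $\mathsf{OPT}$ |

**Corollary 1.** *Let $\xi(q)=q^3$, and let $N_d(\varepsilon)$ be the least budget with Bayesian simple regret at most $\varepsilon$.*

- *For fixed $\varepsilon\in(\mathsf{OPT}-\mathsf{ALG},\mathsf{OPT})$, $N_d(\varepsilon)=\Theta(d^2)$.*
- *For fixed $\varepsilon\in(0,\mathsf{OPT}-\mathsf{ALG})$, $N_d(\varepsilon)$ is $\Omega(d^4/\log^4d)$ and $O(d^4)$.*

The regret on the plateau can be much larger for other fields. For $\xi(q)=q^p$, $\mathsf{ALG}=2\sqrt{1-1/p}$, while the limiting optimum is of order $\sqrt{\log p}$.

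### 6.2 Nets and adaptive sampling

Suppose a planner recommends one of $M$ candidates generated independently of $Q$. The Gaussian maximal inequality bounds its value by $\sqrt{2\xi(1)\log M/d}$. A capped random net of subexponential size therefore has value tending to zero, whatever its bonus or backup rule.

Methods that move their sampling distribution, such as the cross-entropy method, escape this bound. Theorem 2 still applies to them. On the plateau they cannot improve asymptotically on Algorithm 1.

## 7 Conclusion and Future Work

For Gaussian action values and noisy simulations, the optimal value is asymptotically constant from $d^2$ to nearly $d^4$ simulations. We have not determined the value beyond $d^4$ for general mixtures, or whether the factor $\log^4d$ can be removed. Exact evaluations, cubical action sets and multi-stage trees also remain open.

## Appendix A. Preliminaries

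We use Gaussian concentration, Dudley's bound and the following standard facts.

- **Sudakov–Fernique.** Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.
- **Tensor norms.** The injective norm of $G_p$ has mean at most $p\sqrt d$ and is $1$-Lipschitz in the entries.
- **Random matrices.** Let $\mathrm{GOE}(v)$ be the symmetric Gaussian matrix of size $d-O(1)$ with variances $v/d$ off the diagonal and $2v/d$ on it. Its top eigenvalue has mean at most $2\sqrt v$. Let $\mathrm{sc}(v)$ be the semicircle law of variance $v$. If the spectral distribution of a deterministic $A$ tends to $\mathrm{sc}(v')$, with $v'\ge0$, then that of $A+\mathrm{GOE}(v)$ tends to $\mathrm{sc}(v+v')$ in probability (Pastur, 1972).
- **Adaptive conditioning.** Suppose linear observations of a Gaussian field, exact or with independent Gaussian noise, are chosen successively as functions of earlier results. At a bounded stopping time, the conditional law is given by the formula for fixed observations. It is Gaussian, with covariance dominated by the prior covariance.

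We compare spectral distributions in the bounded-Lipschitz distance. By the Hoffman–Wielandt inequality and Gaussian concentration, the convergence above has failure probability $e^{-cd^2}$ at each fixed tolerance. We also use

$$f(\lambda,v):=\lambda+\frac v\lambda,\qquad \int\frac{\mathrm{sc}(v)(dx)}{f(\lambda,v)-x}=\frac1\lambda\quad(\lambda>\sqrt v). \tag{4}$$

**Taylor decomposition.** For a subspace $E$, let $P_E$ and $P_E^\perp$ be the projections onto $E$ and $E^\perp$. In any fixed orthonormal basis, the monomials of $Q$ have independent coefficients. Take a basis adapted to $E$, and let $T_E^r$ collect the monomials of degree at most $r$ in the coordinates of $E^\perp$.

Then $T^r_E(x)$ is the order-$r$ Taylor polynomial of $Q$ at $P_Ex$, evaluated at $x$. The function $T_E^r$ determines all derivatives of $Q$ up to order $r$ on $E$. With $\psi=\langle P_Ex,x'\rangle$ and $\chi=\langle P_E^\perp x,x'\rangle$, the binomial expansion of $(\psi+\chi)^p$ gives

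$$d\operatorname{Cov}(T^r_E(x),T^r_E(x'))=\sum_{i\le r}\xi^{(i)}(\psi)\chi^i/i!. \tag{5}$$

For $E\subset E'$, the fields $T^r_E$, $T^r_{E'}-T^r_E$ and $Q-T^r_{E'}$ are independent.

## Appendix B. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Fix a schedule for which (3) exceeds $\mathsf{ALG}-\eta/2$. First run the algorithm with exact gradients, and let $E_k=\operatorname{span}(e_1,\dots,e_k)$.

The vector $e_k$ is determined by the past and $T^1_{E_{k-1}}$, and $\nabla Q(x_{k-1})\in E_k$. Hence, for $z\perp E_k$,

$$T^1_{E_{k-1}}(x_k+z)=Q(x_{k-1})+\sqrt{q_k-q_{k-1}}\,\|P^\perp_{E_{k-1}}\nabla Q(x_{k-1})\|.$$

By (5) and adaptive conditioning, $(T^1_{E_k}-T^1_{E_{k-1}})(x_k+z)$ is conditionally a centered Gaussian affine function of $z$. Its constant term has variance $O(1/d)$. Its slope has i.i.d. coordinates of variance $(\xi'(q_k)-\xi'(q_{k-1}))/d$. Therefore $\|P^\perp_{E_{k-1}}\nabla Q(x_{k-1})\|\to w_k$ for every $k$, and $Q(x_K)$ converges to (3) in probability.

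Let $\Lambda$ bound $Q$ and its first two derivatives on the ball of radius $(1+\sqrt{q_K})/2$. Summing the tensor norm bounds shows that $\mathbb E\Lambda^2=O(1)$. Given $Q$ and the past, the mean of $\widehat g$ is the average of $\nabla Q$ over a ball of radius $r$. So its root-mean-square error is at most

$$\Lambda r+d(\sigma/r+\Lambda)/\sqrt M .$$

Taking $r$ small and then $M/d^2$ large makes all $K$ errors smaller than any given $\theta$, with probability as close to one as desired.

The exact recursion only normalizes vectors whose norms tend to some $w_k>0$. On $\{\Lambda\le\Lambda_0\}$, induction over the $K$ steps shows that the exact and noisy outputs differ by $O(\theta)$. The constant depends only on $\Lambda_0$, $\xi$ and the schedule. Choose $\Lambda_0$ large and then $\theta$ small. The bound on $\mathbb E\Lambda^2$ controls the exceptional events. ∎

**Proof of Theorem 3.** *Part 1.* Recommending $0$ gives value zero. Every posterior variance is at most $\xi(1)/d$, so the mutual information satisfies $I(Q;X)\le n\xi(1)/(2\sigma^2d)$. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), gives

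$$\theta\,\mathbb EQ(X)\le I(Q;X)+\theta^2\xi(1)/(2d)\qquad(\theta>0).$$

Optimizing over $\theta$ proves the claim.

*Part 2.* Let $\phi$ be a basis of the polynomials of degree at most $P$, of size $D=O(d^P)$. By Kiefer and Wolfowitz (1960), some distribution on $\mathcal A$ has moment matrix $\Sigma=\mathbb E\phi\phi^\top$ with $\phi(a)^\top\Sigma^{-1}\phi(a)\le D$ for all $a\in\mathcal A$. Since $n\gg D\log D$, the matrix Chernoff bound (Tropp, 2012) provides points with $\sum_i\phi(a_i)\phi(a_i)^\top\succeq n\Sigma/2$.

Least squares on these points has variance at most $2\sigma^2D/n=:\theta/d$ everywhere, and $\theta\to0$. The posterior mean $\widehat Q$ has no larger mean squared error. The Gaussian field $Q-\widehat Q$ thus has increment variances at most $\min\{4\theta,C\|a-a'\|^2\}/d$. Dudley's bound gives $\mathbb E\sup|Q-\widehat Q|\to0$. Recommend a maximizer of $\widehat Q$. ∎

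## Appendix C. Four Lemmas

Throughout this appendix $\xi$ is a polynomial. Write

$$T_E=T_E^2,\qquad R_E=Q-T_E,\qquad B_{E,E'}=T_{E'}-T_E .$$

We call $B_{E,E'}$ a *block*. Fix $\epsilon\in(0,1)$. For $q\in[0,2]$ put

$$\lambda(q)=\lambda_*(q)+2\epsilon,\quad \nu(q)=f(\lambda(q),\xi''(q)),\quad \nu^-(q)=f(\lambda(q)-\epsilon,\xi''(q)),\quad \Gamma(q)=\frac12\int_0^q\nu .$$

On bounded ranges with $\lambda\ge\sqrt v+\epsilon$, the derivative $\partial_\lambda f$ is bounded below by a positive constant. So $\nu$ is nondecreasing, and there is $\kappa>0$ with

$$2\sqrt{\xi''}+2\kappa\le\nu^-\le\nu-\kappa .$$

By (2),

$$\frac{\xi'(0)}{2\lambda(0)}+\Gamma(1)\le\mathsf{ALG}+\epsilon. \tag{6}$$

Let $\Lambda$ be the maximum, over the ball of radius 2, of $|Q|$ and the operator norms of its first three derivatives.

**Lemma 1** (Landscape). *There are constants $C$ and $k_0$ such that $\mathbb E\Lambda^2\le C$ and the following hold with probability $1-o(1)$:*

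1. *$\Lambda\le C$.*
2. *Uniformly over $y\in\mathcal A$, the spectral distribution of $\nabla^2Q(y)$ is within $o(1)$ of $\mathrm{sc}(\xi''(\|y\|^2))$.*
3. *For every $y\in\mathcal A$, at most $k_0$ eigenvalues of $\nabla^2Q(y)$ exceed $2\sqrt{\xi''(\|y\|^2)}+\kappa$.*

*Proof.* The claims about $\Lambda$ follow from the tensor norm bounds. For fixed $y$, the Hessian compressed to $y^\perp$ is $\mathrm{GOE}(v)$ with $v=\xi''(\|y\|^2)$.

The sum of its top $k$ eigenvalues has mean at most $2k\sqrt v$. It is $\sqrt{2kv/d}$-Lipschitz in the underlying standard normals. So the $k$th eigenvalue exceeds $2\sqrt v+\kappa/2$ with probability at most $e^{-ckd}$, where $c$ does not depend on $k$ or $y$. A fixed deviation of the spectral distribution has probability at most $e^{-cd^2}$.

Take a union bound over a net of small constant mesh, which has $e^{O(d)}$ points, and choose $k$ large. Interlacing and the bound on third derivatives extend both conclusions to the full Hessian at every $y$. ∎

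The next lemma is the source of the exponent four. Fix a deterministic planner. For fixed $E\subset E'$, the conditional mean of $B_{E,E'}(x)$ given $T_E,y_1,\dots,y_t$ is

$$\overline B_{E,E',t}(x)=\mathbf k^\top(\mathbf K+\sigma^2I)^{-1}\big(y_i-T_E(a_i)\big)_{i\le t}. \tag{7}$$

Here, with $C_E$ the prior covariance kernel of $R_E$,

$$\mathbf K_{il}=C_E(a_i,a_l),\qquad \mathbf k_i=C_E(x,a_i)-C_{E'}(x,a_i).$$

For random arguments, $\overline B$ means formula (7).

**Lemma 2** (Simulations miss higher orders). *Let $\rho\ge d^{-1/2}$ and $n\rho^6=o(d/\log d)$. Fix $C_0$. Consider all $E\subset E'$ of dimension at most $C_0$, all $\|x\|\le2$ and all $t\le n$ such that*

$$|\langle P_E^\perp a_i,x\rangle|\le2\rho\quad\text{and}\quad|\langle P_{E'}^\perp a_i,x\rangle|\le2\rho\qquad(i\le t).$$

*The supremum of $|\overline B_{E,E',t}(x)|$ over these choices tends to zero in probability.*

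*Proof.* For fixed $E,E',x$, the sequence (7) is a martingale in $t$ that starts at zero. Its increments are conditionally Gaussian. Its predictable variance is the reduction in posterior variance,

$$V_t=\mathbf k^\top(\mathbf K+\sigma^2I)^{-1}\mathbf k\le\|\mathbf k\|^2/\sigma^2 .$$

By (5), $|C_E(x,a)|\le C|\langle P_E^\perp a,x\rangle|^3/d$. So whenever the overlaps are at most $3\rho$,

$$V_t\le \bar v:=Cn\rho^6/d^2=o\big(1/(d\log d)\big).$$

The exponential martingale inequality gives

$$\mathbb P\big(\exists t:\ |\overline B_{E,E',t}(x)|>\theta,\ V_t\le \bar v\big)\le2e^{-\theta^2/(2\bar v)} .$$

With probability $1-o(1)$, all tensor entries and observations are at most $d$ in absolute value. On this event, (7) is $d^{O(1)}$-Lipschitz in $(P_E,P_{E'},x)$. Indeed $n\le d^4$, the entries depend polynomially on these arguments, and the inverse has norm at most $\sigma^{-2}$. A net of sufficiently small inverse-polynomial mesh has $e^{O(d\log d)}$ points. A union bound over it completes the proof. ∎

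**Lemma 3** (One block). *Let $F$ be a polynomial of degree at most two on a Euclidean space, with Hessian $A$. Let $\omega>\lambda_{\max}(A)$ and $\tau=d^{-1}\operatorname{tr}(\omega-A)^{-1}$. Let $B$ be a centered Gaussian field with*

$$d\operatorname{Cov}(B(z),B(z'))=\alpha_0+\alpha_1\langle z,z'\rangle+\tfrac12\alpha_2\langle z,z'\rangle^2,\qquad\alpha_i\ge0 .$$

*Then, for every $r\ge0$,*

$$\mathbb E\sup_{\|z\|=r}(F+B)\le\sup_z\Big[F(z)-\frac\omega2\|z\|^2\Big]+\frac{\omega+\alpha_2\tau}2r^2+\frac{\alpha_1\tau}2 .$$

*Proof.* On the sphere of radius $r$, with $\chi=\langle z,z'\rangle$,

$$d\operatorname{Var}(B(z)-B(z'))=2\alpha_1(r^2-\chi)+\alpha_2(r^4-\chi^2)\le(\alpha_1+\alpha_2r^2)\|z-z'\|^2 .$$

By Sudakov–Fernique we may replace $B(z)$ by $\langle\zeta,z\rangle$, where $\zeta\sim N(0,(\alpha_1+\alpha_2r^2)I/d)$. Add $\frac\omega2(r^2-\|z\|^2)$ and drop the constraint. With $g=\nabla F(0)$, the supremum becomes

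$$\tfrac\omega2r^2+F(0)+\tfrac12\langle g+\zeta,(\omega-A)^{-1}(g+\zeta)\rangle .$$

Taking expectations gives the claim. ∎

**Lemma 4** (Adaptive chain of blocks). *Fix $\ell$, $C_0$ and $\theta>0$. There are $\theta',c>0$ such that the following holds for large $d$. Let $(\mathcal G_k)$ be a filtration, and assume:*

- *A subspace $E_0$, a point $b\in E_0\cap\mathcal A$, a vector $g\in E_0^\perp$ and a symmetric operator $A$ on $E_0^\perp$ are $\mathcal G_0$-measurable. Each of $\dim E_0$, $\|g\|$ and $\|A\|$ is at most $C_0$.*
- *With $q_0=\|b\|^2$, the spectral distribution of $A$ is within $\theta'$ of $\mathrm{sc}(\xi''(q_0))$, and $\lambda_{\max}(A)\le\nu^-(q_0)$.*
- *For $1\le k\le\ell$, the subspace $E_k=E_{k-1}\oplus\mathbb Re_k$ is $\mathcal G_{k-1}$-measurable. The field $B_k$ is $\mathcal G_k$-measurable. Given $\mathcal G_{k-1}$, it has the prior law of $B_{E_{k-1},E_k}$.*

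*Then, with probability at least $1-e^{-cd}$, every $x\in E_\ell$ with $P_{E_0}x=b$ and $\|x\|^2\le2$ satisfies*

$$\langle g,x-b\rangle+\tfrac12\langle x-b,A(x-b)\rangle+\sum_{k=1}^\ell B_k(x)\le\tfrac12\langle g,(\nu(q_0)-A)^{-1}g\rangle+\Gamma(\|x\|^2)-\Gamma(q_0)+\theta .$$

*Proof.* Take $e_k$ to be a $\mathcal G_{k-1}$-measurable unit vector orthogonal to $E_{k-1}$, and write $x=b+\sum_ks_ke_k$. Outside an exponentially unlikely event, both sides are $d^{O(1)}$-Lipschitz in $s\in\mathbb R^\ell$. By a net of polynomial size, it suffices to treat a fixed $s$.

Call an error *negligible* if it can be made smaller than any given constant, outside an event of probability $e^{-cd}$, by taking $\theta'$ small and $d$ large. All parameters range over compact sets, so the estimates below are uniform.

Put $x_k=b+\sum_{i\le k}s_ie_i$, $q_k=\|x_k\|^2$ and $v_k=\xi''(q_k)$. Define polynomials of degree at most two on $E_k^\perp$ by

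$$F_0(z)=\langle g,z\rangle+\tfrac12\langle z,Az\rangle,\qquad F_k(z)=F_{k-1}(s_ke_k+z)+B_k(x_k+z).$$

Let $A_k$ be the Hessian of $F_k$, and set

$$\Phi_k=\sup_{z\in E_k^\perp}\Big[F_k(z)-\tfrac12\nu(q_k)\|z\|^2\Big].$$

The left side of the lemma is $F_\ell(0)\le\Phi_\ell$, and $\Phi_0$ is the first term on the right.

By (5), given $\mathcal G_{k-1}$, the field $z\mapsto B_k(x_k+z)$ is of the form in Lemma 3, with $\alpha_0$ bounded and

$$\alpha_1=\int_{q_{k-1}}^{q_k}(\xi''(q)-v_{k-1})\,dq,\qquad\alpha_2=v_k-v_{k-1}.$$

In particular $A_k=\widetilde A+\mathrm{GOE}(\alpha_2)$, where $\widetilde A$ is the compression of $A_{k-1}$ to $E_k^\perp$. Outside an exponentially unlikely event, all $\|A_k\|$ and $\|\nabla F_k(0)\|$ are bounded by a constant. We show by induction that, up to negligible errors:

- (a) the spectral distribution of $A_k$ is $\mathrm{sc}(v_k)$;
- (b) $\lambda_{\max}(A_k)\le\nu^-(q_k)$;
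- (c) $\Phi_k\le\Phi_{k-1}+\Gamma(q_k)-\Gamma(q_{k-1})$.

Claim (a) follows from interlacing and Pastur's theorem.

For (b), fix $\eta>0$. Put $\lambda'=\lambda(q_k)-\epsilon+\eta$ and $\omega=f(\lambda',v_{k-1})$. By the induction hypothesis, $\omega$ exceeds $\lambda_{\max}(\widetilde A)$ by a positive constant. Thus (4) shows that $\tau-1/\lambda'$ is negligible. Apply Lemma 3 to the quadratic parts alone, with $r=1$, and use concentration. Up to a negligible error,

$$\lambda_{\max}(A_k)\le\omega+\alpha_2/\lambda'=f(\lambda',v_k).$$

Since $\eta$ is arbitrary, (b) follows.

For (c), take $\omega=f(\lambda(q_k),v_{k-1})$. Then

$$\omega\ge\nu(q_{k-1}),\qquad \omega+\alpha_2/\lambda(q_k)=\nu(q_k),$$

and $\tau-1/\lambda(q_k)$ is negligible. By (b) and $\nu-\nu^-\ge\kappa$, the supremum defining $\Phi_k$ is attained in a ball of constant radius. Apply Lemma 3 to $F(z)=F_{k-1}(s_ke_k+z)$, and use concentration on a finite grid of radii. Since

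$$\sup_z\big[F(z)-\tfrac\omega2\|z\|^2\big]\le\Phi_{k-1}+\tfrac12\nu(q_{k-1})s_k^2,$$

we obtain, up to a negligible error,

$$\Phi_k\le\Phi_{k-1}+\tfrac12\nu(q_{k-1})s_k^2+\frac{\alpha_1}{2\lambda(q_k)} .$$

For $q\in[q_{k-1},q_k]$,

$$\nu(q)=f(\lambda(q),v_{k-1})+\frac{\xi''(q)-v_{k-1}}{\lambda(q)}\ge\nu(q_{k-1})+\frac{\xi''(q)-v_{k-1}}{\lambda(q_k)} .$$

Integrating gives (c). Summing (c) over $k$ proves the lemma. ∎

## Appendix D. Proof of Theorem 2

### Step 0: Reductions

Discard the terms of $Q$ of degree greater than $P$. By (1), their expected supremum tends to zero as $P\to\infty$, uniformly in $d$. Conditioning on them and on the planner's random seed leaves a deterministic planner for the truncated field. Truncation does not increase $\mathsf{ALG}$.

We may therefore take $\xi$ polynomial and consider any sequence of deterministic planners. Fix $\epsilon$ and use the notation of Appendix C. Fix a small $\delta\in(0,1)$ and integers $J,K$. Constants $C$ below do not depend on $\delta,J,K,d$. Terms $O(\cdot)$ and $o_{\mathbb P}(1)$ refer to $d\to\infty$ with everything else fixed.

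Set $\rho^2=\gamma_d\log d/d$, where $\gamma_d\to\infty$ so slowly that $\rho\to0$ and $n\rho^6=o(d/\log d)$. This is possible because $n=o(d^4/\log^4d)$.

### Step 1: The observer

An observer gathers information without affecting the planner. Its *mean* $m$ is the conditional expectation of $X$ given what it knows. It has three moves:

- A **step** reveals the next observation $y_t$.
- A **jet** reveals $\nabla Q(m)$ and $\nabla^2Q(m)$ at the current mean.
- A **question** reveals whether $\langle u,X-m\rangle>\rho$, for a chosen unit vector $u$.

A state of knowledge is *pinned* if, for every unit vector $u$, a positive answer has conditional probability at most $d^{-13}$. To *pin* is to ask questions that violate this bound until none remains. The violating vectors form an open set, so we can take the first one in a fixed countable dense subset of the sphere.

The mean is a martingale in the unit ball. Its squared increments, along any increasing sequence of stopping times, have total expectation at most one. A positive answer moves it by more than $\rho$. Over the whole run, therefore,

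$$\mathbb E[\text{positive answers}]\le\rho^{-2},\qquad\mathbb E[\text{questions}]\le d^{13}\rho^{-2}.$$

In particular pinning terminates almost surely. With probability $1-o(1)$, there are fewer than $d^{15}$ questions and at most $d/(\sqrt{\gamma_d}\log d)$ positive answers. The answer string, padded with zeros, then lies in a deterministic set $\mathcal W$ with

$$|\mathcal W|=e^{o(d)}. \tag{8}$$

To *settle* is to repeat "jet, then pin" a deterministic number of times between $1$ and $K$. Among $K$ repetitions, at least one moves the mean by at most $1/K$ in mean square. We choose the number so that the last repetition has this property.

The observer works in rounds, and $m_j$ denotes its mean at the end of round $j$.

- In round $0$, it pins and then settles.
- In round $j=1,\dots,J$, it repeats "step, then pin" until the mean is more than $\delta$ from $m_{j-1}$ or no observations remain. It then settles.

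Let $\widetilde m_j$ be the location of the last jet in round $j$. Then

$$\mathbb E\|\widetilde m_j-m_j\|^2\le1/K,\qquad\mathbb P(m_J\ne X)\le1/(J\delta^2). \tag{9}$$

For the second bound, note that $m_J\neq X$ forces a displacement greater than $\delta$ in each of the $J$ rounds.

### Step 2: Subspaces and overlaps

Attach a subspace to each pinned state from which a step is taken. It is spanned by the current mean, all earlier jet locations, and the top $k_0$ eigenvectors of the last revealed Hessian.

Consider a round $j\ge1$ containing a step, and let its last step reveal $y_t$. Let $b$ and $E_0$ be the mean and the subspace just before that step. Thus $\|b-m_{j-1}\|\le\delta$. In round $0$, set $t=0$, $b=0$ and $E_0=\{0\}$.

Let $m^{(1)},\dots,m^{(\ell)}=m_j$ be the means at the subsequent pinned states of the round, so that $\ell\le K+1$. Enlarge $E_{k-1}$ by one dimension to a subspace $E_k$ containing $m^{(k)}$, using a fixed measurable rule. Attach $E_k$ to the state with mean $m^{(k)}$.

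Each attached subspace $E$ has bounded dimension, contains the mean $m$ of its state, and is known in that state. Its *test vectors* are an orthonormal basis of $E$ and the vectors $P_E^\perp a_i$ for all actions known in that state. These include the next action to be simulated.

There are $O(n+1)$ pinned states, each with $O(n+1)$ test vectors. Apply the definition of pinning to each test vector, at its own state and at every later pinned state. The total failure probability is $O((n+1)^3d^{-13})=o(1)$. Outside this event, $|\langle u,m'-m\rangle|\le2\rho$ for every test vector $u$ and every later pinned mean $m'$. Since $m\in E$, it follows that

$$\|P_Em'-m\|=O(\rho),\qquad|\langle P_E^\perp a_i,m'\rangle|\le2\rho . \tag{10}$$

These bounds hold at all states simultaneously. They therefore apply at the state defining $b$, although that state is not a stopping time.

For $j\ge1$, let $H_j$ be the event $\|\widetilde m_{j-1}-m_{j-1}\|\le\delta$. Let $U$ be the span of the top $k_0$ eigenvectors of $\nabla^2Q(\widetilde m_{j-1})$. If $\delta$ is small in terms of $\epsilon$, then on $H_j$ and the event of Lemma 1,

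$$\nabla^2Q(y)\preceq\nu^-(\|y\|^2)\,I\ \text{ on }U^\perp,\qquad y\in\{m_{j-1},b\}. \tag{11}$$

Indeed, both points are within $2\delta$ of $\widetilde m_{j-1}$.

### Step 3: The gain in a jump

We claim that

$$Q(m_0)\le\frac{\xi'(0)}{2\lambda(0)}+\Gamma(\|m_0\|^2)+o_{\mathbb P}(1). \tag{12}$$

We also claim that, on $H_j$, in a round $j\ge1$ containing a step,

$$Q(m_j)-Q(b)-\langle\nabla Q(b),m_j-b\rangle\le\Gamma(\|m_j\|^2)-\Gamma(\|b\|^2)+o_{\mathbb P}(1). \tag{13}$$

Put $x=b+P_{E_0}^\perp m_j$. Then $x\in E_\ell$ and $\|x\|^2\le2$. By (10), $\|x-m_j\|=O(\rho)$, and in round $0$ we have $x=m_j$. Let $A$ be the compression of $\nabla^2Q(b)$ to $E_0^\perp$. Since $Q(x)=T_{E_\ell}(x)$,

$$Q(x)=Q(b)+\langle\nabla Q(b),x-b\rangle+\tfrac12\langle x-b,A(x-b)\rangle+\sum_{k=1}^\ell B_{E_{k-1},E_k}(x). \tag{14}$$

*Freezing the answers.* Conditioning on the answers would destroy the Gaussian law of $Q$, so we use a union bound. Every choice of the observer is a measurable function of its history. Fix versions of these functions, with all means in $\mathcal A$.

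For $w\in\mathcal W$, let the *$w$-observer* use the same functions but read its answers from $w$. It asks no more questions after the first $d^{15}$. This observer is defined on the whole probability space and makes only adaptive linear observations of $Q$. It coincides with the true observer when the true answers are $w$.

For the $w$-observer, let $\mathcal G_k$ be generated by its history through the last step of the round and by $T_{E_0},\dots,T_{E_k}$. In round $0$ that history is empty. The jet at $m^{(k)}$ is determined by $T_{E_k}$. So each $E_k$, $k\ge1$, is $\mathcal G_{k-1}$-measurable.

All earlier jet locations lie in $E_0$. Hence every exact observation in $\mathcal G_{k-1}$ is a linear function of $T_{E_{k-1}}$. By adaptive conditioning, the block $B_{E_{k-1},E_k}$ is Gaussian given $\mathcal G_{k-1}$. Its mean is (7), and its covariance is dominated by its prior covariance.

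*Restoring the prior law.* Using new independent standard normals, construct a centered Gaussian polynomial $N_k$ whose covariance is the difference of these two covariances. Add these normals to $\mathcal G_k$ and to the later $\sigma$-fields. Then

$$B_k:=B_{E_{k-1},E_k}-\overline B_{E_{k-1},E_k,t}+N_k$$

has exactly the prior block law given $\mathcal G_{k-1}$.

Apply Lemma 4 conditionally on $\mathcal G_0$, wherever its hypotheses hold. Use $g=0$ if $j\ge1$ and $g=\nabla Q(0)$ if $j=0$. By (8), its conclusion holds for all $w\in\mathcal W$ at once with probability $1-o(1)$.

For the true observer, the hypotheses hold outside an event of probability $o(1)$. For $j\ge1$, on $H_j$, this follows from Lemma 1, interlacing, (11) and $U\subset E_0$. For $j=0$, the operator $A$ is $\mathrm{GOE}(\xi''(0))$ and $g\sim N(0,\xi'(0)I/d)$ is independent of it. In that case (4) also gives

$$\langle g,(\nu(0)-A)^{-1}g\rangle\to\xi'(0)/\lambda(0)\quad\text{in probability}.$$

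*Removing the corrections.* It remains to compare $B_k(x)$ with the block in (14), for the true observer. We have $P_{E_k}^\perp x=P_{E_k}^\perp m_j$ for all $k\ge0$. Thus (10) and Lemma 2 give

$$\overline B_{E_{k-1},E_k,t}(x)=o_{\mathbb P}(1).$$

The new normals are independent of the entire true run. Given that run, $N_k(x)$ is centered with variance $O(1/d)$, so it too is $o_{\mathbb P}(1)$.

Insert these estimates in (14) and replace $x$ by $m_j$. Since $\theta$ in Lemma 4 is arbitrary, (12) and (13) follow.

### Step 4: The gain in a round

Put $\Delta_j=m_j-m_{j-1}$ and

$$D_j=Q(m_j)-Q(m_{j-1})-\langle\nabla Q(m_{j-1}),\Delta_j\rangle .$$

We show that, on $H_j$,

$$D_j\le\Gamma(\|m_j\|^2)-\Gamma(\|m_{j-1}\|^2)+C\sqrt\delta\,\|\Delta_j\|^2+o_{\mathbb P}(1). \tag{15}$$

If the round has no step, then $m_j=m_{j-1}=X$ and there is nothing to prove. Otherwise apply (10) to the subspace attached before its first step. This subspace contains $U$ and $m_{j-1}$, so

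$$\|P_U\Delta_j\|=O(\rho),\qquad\|m_j\|^2=\|m_{j-1}\|^2+\|\Delta_j\|^2+O(\rho),\qquad\|b\|^2\ge\|m_{j-1}\|^2-O(\rho).$$

Suppose $\|\Delta_j\|\le\sqrt\delta$. Taylor's theorem and (11) give

$$D_j\le\tfrac12\nu(\|m_{j-1}\|^2)\|\Delta_j\|^2+C\|\Delta_j\|^3+o_{\mathbb P}(1).$$

This implies (15), because $\nu$ is nondecreasing.

Suppose $\|\Delta_j\|>\sqrt\delta$. Since $\|b-m_{j-1}\|\le\delta$, the left side of (13) differs from $D_j$ by at most

$$C\delta^2+C\delta\|m_j-b\|\le C'\sqrt\delta\,\|\Delta_j\|^2 .$$

Now (13) and the lower bound on $\|b\|^2$ imply (15).

### Step 5: Summation

The observer knows $\nabla Q(\widetilde m_{j-1})$ at the start of round $j$, and $\Delta_j$ has conditional mean zero. By (9),

$$|\mathbb E\langle\nabla Q(m_{j-1}),\Delta_j\rangle|\le2\,\mathbb E\big[\Lambda\|m_{j-1}-\widetilde m_{j-1}\|\big]\le C/\sqrt K .$$

The explicit terms in (12) and (15) are bounded in $L^2$. So the errors $o_{\mathbb P}(1)$ contribute $o(1)$ in expectation. The complement of $H_j$ has probability at most $1/(K\delta^2)$ and contributes at most $C/(\delta\sqrt K)$.

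Add (12) and (15) over the rounds. The terms in $\Gamma$ telescope, and $\sum_j\mathbb E\|\Delta_j\|^2\le1$. Using (9) to replace $m_J$ by $X$, we obtain

$$\limsup_{d\to\infty}\mathbb E\,Q(X)\le\frac{\xi'(0)}{2\lambda(0)}+\Gamma(1)+C\sqrt\delta+\frac{CJ}{\delta\sqrt K}+\frac C{\delta\sqrt J}.$$

Let $K\to\infty$, then $J\to\infty$, then $\delta\to0$. By (6), the result is at most $\mathsf{ALG}+\epsilon$. Since $\epsilon$ is arbitrary, the upper bound follows. Theorem 1 supplies the matching lower bound when $n/d^2\to\infty$. ∎
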